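\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hmargin=2.5cm,vmargin=2.5cm]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\law}{Law}
\newcommand{\eqd}{\overset{d}{=}}

\title{An inverse problem for max-semistable laws of autoregressive processes with finitely valued innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The maxima of a first-order autoregressive process with coefficient $0<\beta<1$ and finitely valued innovations have max-semistable limit laws. This paper asks how much of the process can be recovered from such a law. The main result is that two processes of this kind have a common limit law for their maxima if and only if they have one for their minima. This happens precisely when their marginal distributions agree up to scale and convolution with finitely supported signed measures. For a given innovation distribution and all but countably many $\beta$, all processes of this kind with the same limit laws are listed. The equivalence between maxima and minima is shown to fail for bounded innovations with countably many values.
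\end{abstract}

\section{Introduction}

For a stationary sequence $(X_k)$ write $M_n=\max\{X_0,\dots,X_{n-1}\}$. By a \emph{limit law for the maxima} we mean a nondegenerate weak limit of the distributions of $a_n(M_{k_n}-b_n)$, where $a_n>0$, $b_n\in\mathbb{R}$, and $k_n\to\infty$. A \emph{limit law for the minima} is a limit law for the maxima of $(-X_k)$.

For independent variables and $k_n=n$ the limit laws are max-stable. Apart from scale and location they retain a single number from the underlying distribution, and they say nothing about its lower tail. Geometrically growing sequences $k_n$ lead to the max-semistable laws \cite{Grinevich,Megyesi,Pancheva}, which include the distribution functions
\[
\exp\{-(-x)^{\alpha}\nu(\log(-x))\},\quad x<0,
\]
with $\alpha>0$ and $\nu$ periodic. Here an entire function survives in the limit, and it can be estimated from data \cite{CDT}.

Such laws arise for the stationary autoregressive process
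\begin{equation}
\label{eq:AR}
X_{k+1}=\beta X_k+\varepsilon_{k+1},\quad 0<\beta<1,
\end{equation}
where the $\varepsilon_k$ are independent copies of a nonconstant variable $\varepsilon$. For two-valued $\varepsilon$ and $\beta\le 1/2$, Sterk \cite{Sterk} proved a max-semistable law and computed its extremal index. Kern and Sterk \cite{KS} extended this to all $0<\beta<1$ and obtained a merge theorem. We consider the inverse question, which does not appear to have been studied: \emph{what does the limit law reveal about the process?} For small $\beta$ the marginal distribution consists of separated copies of itself, and these are visible in the limit law. For larger $\beta$ the copies overlap, and it is not clear that they can be disentangled.

We allow $\varepsilon$ to take any finite set of real values, and impose no separation condition. The main result, Theorem~\ref{thm:main}, characterizes when two such processes have a common limit law for their maxima. The characterization is invariant under reflection. Hence, within this class, the limit laws for the maxima determine those for the minima.

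We then recover the innovations. Theorem~\ref{thm:generic} lists all processes in the class that share a limit law with a given one, provided that $\beta$ is transcendental over the field generated by the differences of the values of $\varepsilon$. Theorem~\ref{thm:independent} needs no transcendence, but assumes that the distances from the largest value of $\varepsilon$ to the other values are rationally independent. It implies that different parameters in the two-valued family of \cite{KS,Sterk} never give the same limit law. Theorem~\ref{thm:countable} shows that maxima no longer determine minima when $\varepsilon$ may take countably many values.

The main proof is a dimension count of the kind used in Pad\'e approximation and in Tamari's proof of the Ore condition for amenable groups (see the appendix of \cite{Bartholdi}). It applies because the relevant semigroup grows subexponentially, as in Mahler's partition problem \cite{deBruijn,Mahler}. To recover the innovations we use Ritt's factorization theory \cite{Ritt}. Related work on self-similar measures and Mahler functions is discussed in Section~\ref{sec:connections}.

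\section{The tail of the marginal distribution}
\label{sec:tail}

In this section we only assume that $\varepsilon$ is bounded and that the extreme points $v_-<v_+$ of its support are isolated in the support. Put
\[
p=\prob(\varepsilon=v_-),\quad q=\prob(\varepsilon=v_+),\quad x_\pm=\frac{v_\pm}{1-\beta},\quad W=x_+-x_-.
\]
Note that $p+q=1$ if and only if $\varepsilon$ is two-valued. With $\eta=v_+-\varepsilon$ and $\eta_k=v_+-\varepsilon_k$, the distance of the process to its upper endpoint is
\[
Y_k=x_+-X_k=\sum_{j=0}^\infty\beta^j\eta_{k-j}\in[0,W].
\]
Let $\mu$ and $F$ be the distribution and the distribution function of $Y_0$. The distribution of $\eta$ has the form $q(\delta_0+h)$, where the measure $h$ is carried by $[d,\infty)$ for some $d>0$. Let $h_k$ be the image of $h$ under multiplication by $\beta^{-k}$, and define
\begin{equation}
\label{eq:U}
U=(\delta_0+h_1)*(\delta_0+h_2)*\cdots.
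\end{equation}
On each bounded interval the partial products are eventually constant. Thus $U$ is a locally finite measure, and $U-\delta_0$ is carried by $[d,\infty)$.

\begin{lemma}
\label{lem:psi}
There is a unique function $\psi$ on $[0,\infty)$ which agrees with $F$ near $0$ and satisfies $\psi(\beta x)=q\psi(x)$. It is the distribution function of the measure $\mu*U$, and
\[
\psi(x)=x^\alpha\nu(\log x),\quad \alpha=\log q/\log\beta,
\]
where $\nu$ is positive, continuous, and has period $|\log\beta|$.
\end{lemma}

\begin{proof}
Suppose that $\mu$ has atoms, and let $S$ be the finite set of atoms of maximal mass. From $\mu(\{y\})=\ex\mu(\{(y-\eta)/\beta\})$ we get $(S-\eta)/\beta\subseteq S$ almost surely. Comparing diameters shows that $S$ is a single point, so that $\eta$ is constant. This contradiction shows that $F$ is continuous. It is positive on $(0,\infty)$ because $F(\beta^nW)\ge q^n$.

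For $u<d$ we have $F(u)=qF(u/\beta)$. So $q^{-n}F(\beta^nx)$ is eventually constant in $n$, and $\psi(x)$ is necessarily its final value. The variable $\beta^{-n}Y_0$ is distributed as $Y_0+\sum_{k=1}^n\beta^{-k}\eta_k$. Hence $q^{-n}F(\beta^nx)$ is the distribution function of $\mu*(\delta_0+h_1)*\dots*(\delta_0+h_n)$, and all assertions follow.
\end{proof}

We call $\psi$ the \emph{tail function} of the process. For $a>0$ the tail function of $(aX_k)$ is $\psi(x/a)$. Since $\nu$ is bounded away from $0$ and $\infty$, this function is proportional to $\psi$ if and only if $\log a$ is a period of $\nu$. The objects belonging to $(-X_k)$ are marked with a star; for instance, $\alpha^*=\log p/\log\beta$.

We also need the Laplace transforms
\[
L(s)=\ex e^{-s\eta},\quad \widehat\mu(s)=\prod_{k=0}^\infty L(\beta^ks),\quad \Psi(s)=\int_0^\infty e^{-sx}\,d\psi(x).
\]

\begin{lemma}
\label{lem:laplace}
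For $s>0$ the following properties hold:
\begin{enumerate}[(i)]
\item $\Psi(s)=s^{-\alpha}\phi(\log s)$, where $\phi$ is positive, continuous, and periodic;
\item $\Psi(s)/\widehat\mu(s)\to1$ as $s\to\infty$;
\item $-s\Psi'(s)/\Psi(s)=\sum_{k\in\mathbb{Z}}g(\beta^ks)$, where $g(s)=-sL'(s)/L(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:psi} and monotone convergence give
\[
\Psi(s)=\widehat\mu(s)\prod_{k=1}^\infty q^{-1}L(\beta^{-k}s).
\]
Since $1\le L(s)/q\le1+e^{-ds}/q$, the product converges and (ii) holds. The formula also gives $\Psi(\beta s)=\Psi(s)/q$, which implies (i). For (iii) take logarithmic derivatives. This may be done termwise, because $g(s)=O(s)$ at $0$ and $g(s)=O(se^{-ds})$ at $\infty$.
\end{proof}

For two-valued innovations the next result is due to \cite{KS,Sterk}. The extension is routine, and a proof is given in Appendix~\ref{sec:appendix} for completeness.

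\begin{proposition}
\label{prop:evl}
Let $G(x)=\exp\{-(1-q)\psi(-x)\}$ for $x<0$ and $G(x)=1$ otherwise. Define the integer $m_n$ by $1\le r_n:=nq^{m_n}<1/q$. Then for all $x$ we have
\begin{equation}
\label{eq:merge}
\lim_{n\to\infty}\big|\prob(\beta^{-m_n}(M_n-x_+)\le x)-G(x)^{r_n}\big|=0.
\end{equation}
The limit laws for the maxima are precisely the functions $G(ax+b)^r$ with $a,r>0$ and $b\in\mathbb{R}$.
\end{proposition}

Now let $(\tilde X_k)$ be a second process of this form, with all its objects marked by a tilde. The right endpoint of both $G$ and $\tilde G$ is $0$. Therefore, \emph{the maxima of the two processes have a common limit law if and only if $(X_k)$ and $(a\tilde X_k)$ have proportional tail functions for some $a>0$}. In that case they have all their limit laws in common, and $\alpha=\tilde\alpha$.

\section{Maxima and minima}
\label{sec:main}

In this section and the next, both $\varepsilon$ and $\tilde\varepsilon$ take finitely many values. No relation between $\beta$ and $\tilde\beta$ is assumed unless stated.

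\begin{theorem}
\label{thm:main}
For two processes of the form \eqref{eq:AR} with finitely valued innovations the following statements are equivalent:
\begin{enumerate}[(i)]
\item their maxima have a common limit law;
\item their minima have a common limit law;
\item there exist $a>0$ and nonzero, finitely supported signed measures $A$ and $\tilde A$ such that
\[
A*\law(X_0)=\tilde A*\law(a\tilde X_0).
\]
\end{enumerate}
\end{theorem}

Statement (i) only involves the marginal distributions in arbitrarily small neighbourhoods of their upper endpoints, whereas (iii) is an identity on the whole line. By the theorem, a limit law for the maxima determines the index $\alpha^*$ of the lower tail. It also determines $\nu^*$ up to a translation and a constant factor. If $\beta$ is known, then it determines the extremal index $1-p$ of the minima as well.

Let $\Sigma$ be the additive semigroup generated by $0$ and the numbers $\beta^{-k}y$ and $\tilde\beta^{-k}\tilde y$, where $k\ge1$ and where $y$ and $\tilde y$ range over the positive values of $\eta$ and $\tilde\eta$. By \eqref{eq:U} both $U$ and $\tilde U$ are carried by $\Sigma$. Let $N(t)$ be the number of points of $\Sigma$ in $[0,t]$.

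\begin{lemma}
\label{lem:count}
The number $N(t)$ is finite, and for every $w>0$ there exists $t>0$ such that $N(t+w)<2N(t)$.
\end{lemma}

\begin{proof}
As $t\to\infty$ there are $O(\log t)$ generators in $(0,t]$, and each occurs at most $t/\min\{d,\tilde d\}$ times in a sum not exceeding $t$. Hence $\log N(t)=O(\log^2t)$. If the required $t$ did not exist, then we would have $N(jw)\ge2^{j-1}$ for all $j\ge1$, which is incompatible with this bound.
\end{proof}

\begin{lemma}
\label{lem:periodic}
If a quotient of two positive, continuous, periodic functions has a limit at $+\infty$ or at $-\infty$, then it is constant.
\end{lemma}

\begin{proof}
By Dirichlet's approximation theorem there are $t_j\to\infty$ which tend to zero modulo both periods. The quotient $f$ then satisfies $f(t)=\lim_j f(t\pm t_j)$ for every $t$.
\end{proof}

\begin{lemma}
\label{lem:key}
The functions $\psi$ and $\tilde\psi$ are proportional if and only if there exist nonzero, finitely supported signed measures $A$ and $\tilde A$ such that $A*\mu=\tilde A*\tilde\mu$.
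\end{lemma}

\begin{proof}
\emph{Necessity.} Assume that $\psi=c\tilde\psi$. By Lemma~\ref{lem:psi} this means that
\begin{equation}
\label{eq:equal}
\mu*U=c\,\tilde\mu*\tilde U.
\end{equation}
Take $w=\max\{W,\tilde W\}$, choose $t$ as in Lemma~\ref{lem:count}, and put $J=[0,t+w]$. For signed measures $A$ and $\tilde A$ on $\Sigma\cap[0,t]$ consider
\[
E=c\,A*\tilde U-\tilde A*U,
\]
which is carried by $\Sigma$. The requirement that $E$ vanishes on $J$ is a system of $N(t+w)$ homogeneous linear equations in the $2N(t)$ masses of $A$ and $\tilde A$. It therefore has a nonzero solution $(A,\tilde A)$.

The signed measure $\rho=A*\mu-\tilde A*\tilde\mu$ is carried by $J$, and \eqref{eq:equal} gives
\[
\rho*U=E*\tilde\mu.
\]
The right-hand side vanishes on $J$, so on $J$ we have $\rho=-\rho*(U-\delta_0)$. Recall that $U-\delta_0$ is carried by $[d,\infty)$. So if $\rho$ vanishes on $J\cap[0,jd)$, then it vanishes on $J\cap[0,(j+1)d)$. Induction from $j=0$ gives $\rho=0$. The Laplace transforms of $\mu$ and $\tilde\mu$ are positive on the real line, so $A=0$ if and only if $\tilde A=0$. Hence both are nonzero.

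\emph{Sufficiency.} Take Laplace transforms in $A*\mu=\tilde A*\tilde\mu$ and let $s\to\infty$. The transforms of $A$ and $\tilde A$ are dominated by their leftmost atoms. With Lemma~\ref{lem:laplace} we obtain $c\ne0$ and $b\in\mathbb{R}$ such that
\[
s^{\tilde\alpha-\alpha}\,\frac{\phi(\log s)}{\tilde\phi(\log s)}=\frac{\Psi(s)}{\tilde\Psi(s)}\sim c\,e^{-bs}.
\]
Since $\phi/\tilde\phi$ is bounded away from $0$ and $\infty$, we must have $b=0$ and $\alpha=\tilde\alpha$. Lemma~\ref{lem:periodic} then gives $\Psi=c\tilde\Psi$, and hence $\psi=c\tilde\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The existence of $A$ and $\tilde A$ for a pair of distributions is not affected by translating either distribution or by reflecting both. Fix $a>0$. By Lemma~\ref{lem:key}, statement (iii) holds for this $a$ if and only if $(X_k)$ and $(a\tilde X_k)$ have proportional tail functions. For the same reason it holds if and only if $(-X_k)$ and $(-a\tilde X_k)$ have proportional tail functions. The theorem now follows from the observation after Proposition~\ref{prop:evl}.
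\end{proof}

The same $a$ works at both endpoints. Taking $\tilde X_k=X_k$ therefore gives the following result about a single process.

\begin{corollary}
For a process \eqref{eq:AR} with finitely valued innovations, the functions $\nu$ and $\nu^*$ have the same periods. In particular, the limit laws for the maxima are max-stable if and only if those for the minima are.
\end{corollary}

\section{The innovation distribution}
\label{sec:innovations}

Besides increasing affine maps, two operations on a process preserve its limit laws. One can observe the process only at every $m$-th step, which replaces $\beta$ by $\beta^m$. One can also split $\varepsilon$ into independent summands and multiply each by its own power of the autoregressive coefficient. For each $\varepsilon$ and all but countably many $\beta$, there is no further ambiguity.

\begin{theorem}
\label{thm:generic}
Let $\varepsilon$ and $\tilde\varepsilon$ be finitely valued. Assume that $\beta$ is transcendental over the field $K$ generated by the differences of the values of $\varepsilon$. Then the maxima of the two processes have a common limit law if and only if $\tilde\beta=\beta^m$ for an integer $m\ge1$ and
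\[
\tilde\varepsilon\eqd b+a\sum_{k=0}^{n}\beta^k\xi_k,
\]
where $a>0$, $b\in\mathbb{R}$, and $\xi_0,\dots,\xi_n$ are independent, finitely valued, possibly constant variables such that
\[
\sum_{k\equiv i\ (\mathrm{mod}\ m)}\xi_k\eqd\varepsilon\quad\text{for } i=0,\dots,m-1.
\]
\end{theorem}

In particular, if $\tilde\varepsilon$ is not a sum of two independent nonconstant variables, then a common limit law forces $\tilde\beta=\beta$, and $\tilde\varepsilon$ is distributed as an affine image of $\varepsilon$. The next result replaces transcendence by a condition on the values of $\varepsilon$. This condition holds for all two-point sets and for almost all sets of any given finite size.

\begin{theorem}
\label{thm:independent}
Let $\varepsilon$ and $\tilde\varepsilon$ be finitely valued, and assume that the positive values $d_1,\dots,d_n$ of $\eta$ are linearly independent over $\mathbb{Q}$. Exclude the case
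\begin{equation}
\label{eq:exception}
n=1,\quad p=q=1/2,\quad \beta=2^{-1/k}\ \text{ for an integer } k\ge1.
\end{equation}
Then the following properties hold:
\begin{enumerate}[(i)]
\item The periods of $\nu$ are precisely the integer multiples of $\log\beta$.
\item If the maxima of the two processes have a common limit law, then $\tilde\beta=\beta^m$ for an integer $m\ge1$. If moreover $m=1$, then $\tilde\varepsilon\eqd a\varepsilon+b$ for some $a>0$ and $b\in\mathbb{R}$.
\end{enumerate}
\end{theorem}

In case \eqref{eq:exception} the variable $X_0$ is a sum of $k$ independent uniform variables \cite{Wintner}, so that $\alpha=k$ and $\nu$ is constant. These are the parameters of \cite[Examples 2.5 and 2.6]{KS}.

\begin{corollary}
\label{cor:bernoulli}
If the maxima of two processes \eqref{eq:AR} with two-valued innovations have a common limit law, then $\beta=\tilde\beta$ and $p=\tilde p$.
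\end{corollary}

\begin{proof}
If neither process satisfies \eqref{eq:exception}, then each coefficient is a positive integer power of the other. If one does, then $\nu$ and $\tilde\nu$ are constant, so both do, and $\alpha=\tilde\alpha$ shows that they have the same $k$. In either case $\beta=\tilde\beta$, and then $q=\beta^\alpha=\tilde q$.
\end{proof}

The proofs of the two theorems use the following terminology. An \emph{exponential polynomial} will mean a finite sum
\[
f(s)=1+\sum_j c_je^{-\lambda_js}
\]
with nonzero complex coefficients and distinct frequencies $\lambda_j>0$. An example is $L/q$. We call $f\neq1$ \emph{simple} if it is a polynomial in a single exponential $e^{-\lambda s}$, and \emph{irreducible} if it is not a product of two exponential polynomials different from $1$. Ritt \cite{Ritt} proved:

\begin{quote}
Every exponential polynomial is, uniquely up to order, a finite product of irreducible and simple exponential polynomials in which frequencies from different simple factors have irrational ratios.
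\end{quote}

The frequencies of any factor of $f$ lie in the rational span of the frequencies of $f$. Indeed, for a $\mathbb{Q}$-linear functional, the difference between its largest and smallest value on the frequencies (including $0$) is additive under multiplication. A functional that vanishes on the frequencies of $f$ therefore vanishes on those of each factor.

A simple factor splits further into \emph{binomials} $1-ze^{-\lambda s}$. Call two binomials equivalent if
\[
(ze^{-\lambda s})^j=(z'e^{-\lambda's})^{j'}
\]
for some integers $j,j'\ge1$. By a \emph{class} we mean either an equivalence class of binomials or a set consisting of one irreducible exponential polynomial. Every $f$ is then a finite product $\prod_\kappa f_\kappa$, where $f_\kappa$ is a product of members of the class $\kappa$.

The components $f_\kappa$ are unique. To see this, Ritt's theorem allows us to assume that $f$ is simple. Inequivalent binomials with commensurable frequencies have no common zero, so $f$ determines the zeros of $f_\kappa$ with their multiplicities. These in turn determine $f_\kappa$, which is a polynomial in one exponential with constant term $1$. It follows that $(ff')_\kappa=f_\kappa f'_\kappa$ for any two exponential polynomials $f$ and $f'$.

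The operator $Tf(s)=f(\beta s)$ permutes the classes. Call $\kappa$ \emph{resonant} if $T^m\kappa=\kappa$ for some $m\ge1$. An irreducible class is never resonant, since $T$ changes the largest frequency. If the class of $1-ze^{-\lambda s}$ is resonant, then $j=j'\beta^m$ and $z^j=z^{j'}$ for some $j\ne j'$. So $\beta^m$ is rational and $z$ is a root of unity.

\begin{lemma}
\label{lem:match}
Assume that $\beta=\tilde\beta$ and that $\psi$ and $\tilde\psi$ are proportional. Then
\[
L(s)=q\,C(s)\prod_{j=1}^rP_j(s),\qquad \tilde L(s)=q\,\tilde C(s)\prod_{j=1}^rP_j(\beta^{k_j}s),
\]
where $k_j\in\mathbb{Z}$, each $P_j$ belongs to a nonresonant class, and $C$ and $\tilde C$ are products of binomials from resonant classes. Any of these products may be empty.
\end{lemma}

\begin{proof}
From $\alpha=\tilde\alpha$ we get $q=\tilde q$. By Lemmas~\ref{lem:key} and~\ref{lem:laplace}(ii), the quotient of the Laplace transforms of $\mu$ and $\tilde\mu$ is a quotient of finite exponential sums with a nonzero limit $c$ at $+\infty$. It thus equals $c\tilde B/B$ for exponential polynomials $B$ and $\tilde B$. Since $\widehat\mu=L\cdot T\widehat\mu$, and likewise for $\tilde\mu$, we have
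\begin{equation}
\label{eq:coboundary}
(L/q)\cdot B\cdot T\tilde B=(\tilde L/q)\cdot\tilde B\cdot TB.
\end{equation}
For a nonresonant class $\kappa$ define
\[
\pi_\kappa(f)=\prod_{k\in\mathbb{Z}}T^{-k}f_{T^k\kappa}.
\]
The classes $T^k\kappa$ are distinct, so only finitely many factors differ from $1$. The map $\pi_\kappa$ is multiplicative and satisfies $\pi_\kappa(Tf)=\pi_\kappa(f)$. Applying it to \eqref{eq:coboundary} and cancelling gives $\pi_\kappa(L/q)=\pi_\kappa(\tilde L/q)$.

If $\kappa$ is irreducible, then both sides consist of the same number of copies of its member. Otherwise, all factors on both sides are polynomials in one common exponential, and after splitting them into linear factors the two sides consist of the same binomials. In both cases we can pair off equal factors. A factor $P$ that comes from index $k$ on the left and index $k'$ on the right contributes $T^kP$ to $L$ and $T^{k'}P$ to $\tilde L$. Doing this for one class in each nonresonant orbit accounts for all nonresonant components of $L/q$ and $\tilde L/q$.
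\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
\emph{Sufficiency.} We may take $a=1$ and $b=0$. Then $\tilde X_0$ is distributed as $\sum_{l\ge0}\beta^lS_l$, where the $S_l$ are independent and $S_l$ is distributed as the sum of those $\xi_k$ with $k\le l$ and $k\equiv l\pmod m$. For $l\ge n$ this is the distribution of $\varepsilon$. Adding the missing summands for $l<n$ gives $X_0\eqd\tilde X_0+V$, where $V$ is finitely valued and independent of $\tilde X_0$. Hence Theorem~\ref{thm:main} applies.

\emph{Necessity.} After rescaling $\tilde X_k$ we may assume that $\psi$ and $\tilde\psi$ are proportional. No positive power of $\beta$ is rational, so there are no resonant classes.

Since $\log\tilde\beta$ is a period of $\nu$, Lemma~\ref{lem:match} applies to the processes $(X_k)$ and $(\tilde\beta X_k)$. This gives
\[
L(s)=q\prod_jP_j(s),\qquad L(\tilde\beta s)=q\prod_jP_j(\beta^{k_j}s).
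\]
The frequencies of $P_j(s)$ lie in $K$, and those of $P_j(\beta^{k_j}s)$ lie in $\tilde\beta K$. Thus $\beta^{k_j}\in\tilde\beta K$ for all $j$. By transcendence all $k_j$ are equal to one integer $m$. Hence $L(\tilde\beta s)=L(\beta^ms)$, so that $\tilde\beta=\beta^m$ and $m\ge1$.

The process $(X_{mk})$ has coefficient $\beta^m$ and tail function $\psi$. Applying Lemma~\ref{lem:match} to this process and $(\tilde X_k)$ gives, with new $P_j$ and $k_j$,
\[
\prod_{i=0}^{m-1}L(\beta^is)=q^m\prod_jP_j(s),\qquad \tilde L(s)=q^m\prod_jP_j(\beta^{mk_j}s).
\]
Every class occurring in $L(\beta^is)/q$ has its frequencies in $\beta^iK$, and these sets meet only in $0$. So each $P_j$ has its frequencies in $\beta^{i(j)}K$ for exactly one $i(j)\in\{0,\dots,m-1\}$. By uniqueness of components, the product of the $P_j$ with $i(j)=i$ is $L(\beta^is)/q$.

Let $R_k(s)$ be the product of $P_j(\beta^{-i(j)}s)$ over all $j$ with $i(j)+mk_j=k$. Its frequencies lie in $K$, and
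\begin{equation}
\label{eq:R}
\tilde L(s)=q^m\prod_kR_k(\beta^ks),\qquad L(s)=q\prod_{k\equiv i\ (\mathrm{mod}\ m)}R_k(s)\quad\text{for each } i.
\end{equation}
The powers of $\beta$ are linearly independent over $K$, so no two terms in the expansion of the first product have the same frequency. Each coefficient of $R_k$, multiplied by $q^m$, is therefore a coefficient of $\tilde L$, and hence positive.

It follows that $R_k/R_k(0)$ is the Laplace transform of a finitely valued variable $Z_k$. For independent $Z_k$, equation \eqref{eq:R} says that $\tilde\eta\eqd\sum_k\beta^kZ_k$, and that the sum of the $Z_k$ over each residue class is distributed as $\eta$. Take $\xi_k=-Z_k$ and add $v_+$ to one variable in each residue class. Finally, shift the indices to make them nonnegative, which only changes $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:independent}]
First note that $L/q$ is irreducible when $n\ge2$. Indeed, the frequencies of its factors lie in the rational span of the $d_j$. A factorization would therefore give, for some $l\geq1$, a nontrivial factorization of $1+c_1y_1^l+\dots+c_ny_n^l$ into Laurent polynomials. This polynomial is irreducible by Eisenstein's criterion.

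(i) Let $\log a$ be a period of $\nu$, so that Lemma~\ref{lem:match} applies to $(X_k)$ and $(aX_k)$. If $n\ge2$, then irreducibility gives $L(as)=L(\beta^ks)$ for some $k$, and hence $a=\beta^k$.

If $n=1$ and $p\ne q$, then $L/q=1+(p/q)e^{-d_1s}$ belongs to a nonresonant class. Thus $L(as)$ and $L(\beta^ks)$ have a common zero for some $k$. All zeros of $L$ have the same nonzero real part $d_1^{-1}\log(p/q)$, so again $a=\beta^k$.

If $n=1$ and $p=q$, then we compute a Fourier coefficient, as in \cite{deBruijn}. We may take $d_1=1$, so that $g(s)=s/(e^s+1)$. By Lemma~\ref{lem:laplace}(iii), $\log a$ is a period of $H(t)=\sum_{k\in\mathbb{Z}}g(\beta^ke^t)$. With $\omega=2\pi/|\log\beta|$ we have
\[
\int_0^{|\log\beta|}H(t)e^{i\omega t}\,dt=\int_0^\infty\frac{s^{i\omega}}{e^s+1}\,ds=(1-2^{-i\omega})\,\Gamma(1+i\omega)\,\zeta(1+i\omega).
\]
The Riemann zeta function has no zeros with real part $1$, and the first factor only vanishes in case \eqref{eq:exception}. So this coefficient is nonzero, which forces $e^{i\omega\log a}=1$.

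(ii) Rescale $\tilde X_k$ so that $\psi$ and $\tilde\psi$ are proportional. Then $\log\tilde\beta$ is a period of $\nu$, and (i) gives $\tilde\beta=\beta^m$. Assume that $m=1$.

If $n=1$, then we use that $\alpha=\tilde\alpha$ and, by Theorem~\ref{thm:main}, $\alpha^*=\tilde\alpha^*$. These equalities give $\tilde q=q$ and $\tilde p=p$. Hence $\tilde p+\tilde q=1$, so $\tilde\varepsilon$ is two-valued with the same probabilities as $\varepsilon$.

If $n\ge2$, then Lemma~\ref{lem:match} and a further rescaling give $\tilde L=L\tilde C$, where $\tilde C$ is a product of binomials $1-ze^{-\lambda s}$ with $|z|=1$. It remains to show that this product is empty.

Consider the injective $\mathbb{Q}$-linear maps $w$ from the rational span of all frequencies involved to $\mathbb{R}$; they are dense among all such linear maps. Each $w$ selects from each factor the term whose frequency maximizes $w$, and the product of these terms is the term that $w$ selects from $\tilde L$. If $w$ and $w'$ make different selections in some factor, then they make different selections in $\tilde L$, because $w$ is strictly larger on the sum of its own frequencies. Put $d_0=0$. By linear independence, each of $d_0,\dots,d_n$ is selected from $L$ by some $w$. This yields $n+1$ distinct terms of $\tilde L$ whose coefficients have absolute values summing to $1$. Since $\tilde L$ is the transform of a probability measure, it has no other terms.

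Suppose that $\tilde C$ contains a binomial with frequency $\lambda$. At most one pair $i<j$ has $d_i-d_j\in\mathbb{Q}\lambda$. So there is a linear map $w_0$ with $w_0(\lambda)=0$ for which at most one pair among $w_0(d_0),\dots,w_0(d_n)$ is equal. As $n\ge2$, we may assume after changing the sign of $w_0$ that the largest of these numbers is attained only once. Perturb $w_0$ to injective maps $w_\pm$ with $\pm w_\pm(\lambda)>0$. They select the same term of $L$ but different terms of the binomial. Hence $\tilde L$ has at least $n+2$ terms, which is a contradiction.
\end{proof}

Theorem~\ref{thm:generic} does need a restriction on $\beta$. Take $\beta=\tilde\beta=2/3$ and $\gamma>0$. Let $D_2$ and $D_3$ be independent and uniform on $\{0,1\}$ and $\{0,1,2\}$, and put
\[
\varepsilon=D_3+\gamma D_2,\qquad \tilde\varepsilon=D_2+\gamma D_3.
\]
Then $L(s)/\tilde L(s)=Q(s)/Q(\beta s)$ with $Q(s)=(1-e^{-3s})/(1-e^{-3\gamma s})$. The quotient of the transforms of $\mu$ and $\tilde\mu$ telescopes to $\gamma Q$, so the two processes have the same limit laws. For transcendental $\gamma$ the displayed decompositions are, up to constants, the only ones into independent nonconstant summands. The ratio of the two spacings is $\gamma$ for $\varepsilon$ and $1/\gamma$ for $\tilde\varepsilon$, whereas the operations in Theorem~\ref{thm:generic} only change this ratio by powers of $\beta$.

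\section{Innovations with countably many values}

In the proof of Theorem~\ref{thm:main}, finiteness of the set of values was only needed for the count in Lemma~\ref{lem:count}. Nevertheless, the theorem does not extend to the setting of Section~\ref{sec:tail}.

\begin{theorem}
\label{thm:countable}
For every $0<\beta<1$ there is a one-parameter family of processes \eqref{eq:AR} with the following properties. The innovations are bounded and take at most countably many values, of which the smallest and the largest are isolated. All the processes have the same limit laws for their maxima, but no two have a common limit law for their minima.
\end{theorem}

\begin{proof}
Let $I=[1,1/\beta)$, $b=\beta^{-2}$, and $\tau=1/21$. Let $\Pi$ be the push-forward of measures under the map $(0,\infty)\to I$ that multiplies each point by the appropriate power of $\beta$. We will vary $h$ while keeping the image under $\Pi$ of the convolution logarithm of $\delta_0+h$ fixed.

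For a positive measure $\chi$ on $I$ of mass at most $2\tau$ put
\[
\Phi(\chi)=\Pi\sum_{n\ge2}(\chi+\tau\delta_b)^{*n}.
\]
Its mass is at most $9\tau^2/(1-3\tau)=\tau/2$. Iterating $\chi\mapsto\tau\delta_1+2\Phi(\chi)$ from $\chi=0$ thus gives an increasing sequence of discrete measures of mass at most $2\tau$. From now on $\chi$ denotes the limit, which satisfies $\chi=\tau\delta_1+2\Phi(\chi)$.

For $0<t\le\tau$ and measures $0\le\sigma\le\chi$ define
\[
S_t(\sigma)=(\tau-t)\delta_1+\Phi(\chi)+\Pi\sum_{n\ge2}\frac{(-1)^n}{n}(\sigma+t\delta_b)^{*n}.
\]
The last term lies between $-\Phi(\chi)$ and $\Phi(\chi)$, so $0\le S_t(\sigma)\le\chi$. In total variation, $S_t$ has Lipschitz constant at most $\sum_{n\ge2}(3\tau)^{n-1}=1/6$. It therefore has a fixed point $\sigma_t$. Put
\[
h^{(t)}=\sigma_t+t\delta_b,\qquad \ell_t=\sum_{n\ge1}\frac{(-1)^{n-1}}{n}\big(h^{(t)}\big)^{*n}.
\]
Since $\Pi\delta_b=\delta_1$, the fixed point equation reads
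\begin{equation}
\label{eq:fixed}
\Pi\ell_t=\tau\delta_1+\Phi(\chi).
\end{equation}
The total mass of $\ell_t$ is $\log(1+\|h^{(t)}\|)$, so $q=1/(1+\|h^{(t)}\|)$ does not depend on $t$.

Let $\eta$ have distribution $q(\delta_0+h^{(t)})$ and put $\varepsilon=-\eta$. This distribution is discrete and carried by $\{0\}\cup I\cup\{b\}$. The Laplace transform of $\ell_t$ is $\log(L/q)$, and hence Lemma~\ref{lem:laplace}(iii) gives
\[
-\frac{s\Psi'(s)}{\Psi(s)}=\int\Theta(sx)\,\ell_t(dx),\qquad \Theta(y)=\sum_{k\in\mathbb{Z}}\beta^ky\,e^{-\beta^ky}.
\]
Here $\Theta$ is bounded, which justifies interchanging sum and integral, and $\Theta(\beta y)=\Theta(y)$. So the integral only depends on $\Pi\ell_t$, and by \eqref{eq:fixed} it does not depend on $t$. All the tail functions are therefore proportional. On the other hand, $p=qt$, so the index $\alpha^*=\log(qt)/\log\beta$ is different for each $t$.
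\end{proof}

\section{Connections with self-similar measures}
\label{sec:connections}

If $\varepsilon$ takes finitely many values $v_i$, then the marginal distribution of \eqref{eq:AR} is a self-similar measure for the iterated function system $x\mapsto\beta x+v_i$. In this language Theorem~\ref{thm:main} is a rigidity statement that allows arbitrary overlaps.

\begin{corollary}
Consider two self-similar measures whose supports have convex hull $[0,1]$, each generated by finitely many increasing similarities with a common ratio. The ratios of the two systems may differ. If the measures are proportional on a neighbourhood of $1$, then they are proportional on a neighbourhood of $0$.
\end{corollary}

\begin{proof}
The hypothesis gives $\psi=c\tilde\psi$ near $0$. Hence $\alpha=\tilde\alpha$, and Lemma~\ref{lem:periodic} extends the equality to $[0,\infty)$. The proof of Theorem~\ref{thm:main} with $a=1$ shows that $\psi^*$ and $\tilde\psi^*$ are proportional. Near $0$ these are the distribution functions of the two measures.
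\end{proof}

A related inverse problem was studied by Feng and Wang \cite{FW}, who compare systems that generate the same set under the open set condition. Relations of the form \eqref{eq:coboundary} are familiar from the classification of refinable splines \cite{DFW,LLS}.

The earlier result closest to Lemma~\ref{lem:key} concerns the lattice case, in which $\beta=\tilde\beta$ is the reciprocal of an integer and the innovations are integer-valued. If $\psi$ and $\tilde\psi$ are proportional, then the quotient of the transforms of $\mu$ and $\tilde\mu$ is a Mahler function of $e^{-s}$ that continues meromorphically across the unit circle. By a theorem of Rand\'e (see \cite{BCR}) such a function is rational, which gives the necessity part of the lemma in this case. For general coefficients and values there is no such single variable, and the dimension count takes the place of that theorem.

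\appendix

\section{Proof of the extreme value law}
\label{sec:appendix}

We use the following case of \cite[Theorem 1]{AGG}. Let $E_0,\dots,E_{n-1}$ be events such that each $E_k$ is independent of the family $\{E_j:|j-k|>\ell\}$, and put $\Lambda=\sum_k\prob(E_k)$. Then
\begin{equation}
\label{eq:AGG}
\big|\prob(\text{no } E_k \text{ occurs})-e^{-\Lambda}\big|\le\sum_{|j-k|\le\ell}\prob(E_j)\prob(E_k)+\sum_{0<|j-k|\le\ell}\prob(E_j\cap E_k),
\end{equation}
where the sums are over ordered pairs.

\begin{proof}[Proof of Proposition~\ref{prop:evl}]
Equation \eqref{eq:merge} is trivial for $x\ge0$. Fix $x<0$ and put $u=-\beta^{m_n}x$ and $\ell=2m_n=O(\log n)$. For $t$ in a bounded subset of $(0,\infty)$ and $n$ large we have
\begin{equation}
\label{eq:level}
nF(tu)=r_n\psi(-tx).
\end{equation}
Since $F$ is continuous, the probability in \eqref{eq:merge} equals $\prob(Y_k>u\text{ for } 0\le k<n)$. Define
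\[
Z_k=\sum_{j=0}^{\ell-1}\beta^j\eta_{k-j},\qquad E_k=\{Z_k\le u,\ \eta_{k+1}\ne0\}.
\]
Then $E_k$ is independent of $\{E_j:|j-k|>\ell\}$. We have $Z_k\le Y_k\le Z_k+\beta^\ell W$ and $\beta^\ell/u\to0$. So \eqref{eq:level} and the continuity of $\psi$ give $\prob(Z_k\le u<Y_k)=o(1/n)$, and hence
\[
\Lambda=(1-q)r_n\psi(-x)+o(1).
\]
If $Y_k\le u$ and $\eta_{k+1}=0$, then $Y_{k+1}\le u$. Therefore, if $Y_k\le u$ for some $0\le k<n$, then either one of $E_0,\dots,E_{n-1}$ occurs or $Y_n\le u$. It follows that the probability in \eqref{eq:merge} differs by $o(1)$ from the probability that no $E_k$ occurs.

For $1\le i\le\ell$ put $V_i=\sum_{j=0}^{i-1}\beta^j\eta_{i-j}$, which is independent of $Z_0$. On $E_0\cap E_i$ we have $Z_0\le u$ and $\beta^{i-1}d\le V_i\le u$. So this event is empty unless $\beta^{i-1}d\le u$. In the latter case $V_i\le u$ implies $Y_i=V_i+\beta^iY_0\le(1+W/d)u$. By \eqref{eq:level} we obtain, uniformly in $i$,
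\[
\prob(E_0\cap E_i)\le\prob(Z_0\le u)\,F((1+W/d)u)=O(n^{-2}).
\]
The right-hand side of \eqref{eq:AGG} is thus $O(\ell/n)$, which proves \eqref{eq:merge}.

The accumulation points of $(r_n)$ fill the interval $[1,1/q]$, and $G(x)^{1/q}=G(x/\beta)$. The description of all limit laws now follows from \eqref{eq:merge} and the convergence of types theorem.
\end{proof}

\end{document}
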